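# Correlated Payoffs, Complete Mixing, and Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal strategy in a matrix game may use one pure strategy, all of them, or any number in between. We determine how strongly Gaussian payoffs must be correlated for either extreme to occur. For the ensemble of Berg and Engel, with uniform correlations along rows and columns, we derive the exact distribution of the number of strategies played and show that this number decreases stochastically with either correlation. The threshold for complete mixing of an $N\times N$ game is reached when the variances of the row and column sums are reduced to a fraction of order $1/(N\ln N)$. There the number of unused strategies converges to a half-integer analogue of the Poisson law. Limit laws are also found at the opposite threshold, where saddle points appear. For independent Gaussian payoffs the probability of complete mixing is asymptotic to $4^{1-N}\sqrt{\pi N/(2\pi-2)}$.

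---

Two kinds of matrix games can be solved without linear programming. If the payoff matrix has a *saddle point*, each player needs a single pure strategy [1]. If the game is *completely mixed*, every pure strategy is needed and the probabilities follow from linear equations [2]. A large game with independent random payoffs is of neither kind. Goldman [3] computed the exponentially small probability of a saddle point, and Faris and Maier [4] bounded the probability of complete mixing by $2^{1-N}$. The replica calculation of Berg and Engel [5] predicts that a square game uses half of its strategies. Rigorous results on such games [6,7] now include Zhou's central limit theorem for the number of strategies played [8]. Exact distributions are known for Cauchy and for skew-symmetric payoffs [9].

Berg and Engel also introduced correlations along the rows and columns of the matrix. They found that the fraction of strategies played falls as the correlation grows; see also [10]. This suggests asking at which correlation the *last* unused strategy enters the game, and at which all strategies but one have left it. Neither event can be read off from a limiting fraction.

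In this letter we answer both questions and find the limiting distribution of the number of strategies played at each threshold. The tool is a formula, exact at every size, which expresses this distribution through the order statistics of two independent Gaussian vectors. The formula also proves two monotonicity properties seen in the replica solution. For complete mixing we go on to treat more general correlations.

Player $X$ chooses one of $N$ rows and player $Y$ one of $M$ columns, and $X$ receives $A_{ij}$. The payoffs are centered Gaussian variables with
$$
\mathbb E\,A_{ij}A_{i'j'}=C_{ii'}\tilde C_{jj'},\tag{1}
$$
where $C$ and $\tilde C$ are positive definite. A tilde always marks a quantity belonging to $Y$. Almost surely the optimal strategies are unique, their supports have a common size $K$, and each unused strategy is strictly worse against the opponent's optimum. This holds for independent entries [7, Proposition 2.1], and hence for (1) by absolute continuity.

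Until Theorem 5 we take
$$
C=I+\gamma\mathbf 1\mathbf 1^T,\qquad \tilde C=I+\tilde\gamma\mathbf 1\mathbf 1^T,\qquad
\lambda:=1+N\gamma>0,\quad \tilde\lambda:=1+M\tilde\gamma>0 .\tag{2}
$$
For $N=M$ this is the ensemble of [5] up to an overall scale, with $\gamma=c_c/(N-c_c)$ and $\tilde\gamma=c_r/(N-c_r)$ in their notation. Positive $\gamma$ amounts to adding an independent bonus of variance $\gamma$ to each column. The numbers $\lambda$ and $\tilde\lambda$ are the factors multiplying the variances of the centered column and row sums. In the limit $\lambda=\tilde\lambda=0$ all these sums vanish. The game is then harmonic in the sense of [11], and uniform play is optimal.

We write $\|x\|^2=x^TCx$ and $\|y\|^2=y^T\tilde Cy$, and $|\cdot|$ for the Euclidean norm. The standard normal density is $\varphi$, and $H(a)=\int_a^\infty\varphi$. The letter $\zeta$ denotes a standard normal variable, and $\Gamma_j$ a sum of $j$ independent standard exponentials. Both are independent of everything else.

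Fix $2\le k\le\min(N,M)$ and put $\nu=k-1$. Let $g\sim\mathcal N(0,C)$, let $g_{(k)}$ be its $k$-th largest entry, and define
$$
u_i=(g_i-g_{(k)})_+,\qquad W=\big(g_{(k)}-\gamma\,\mathbf 1\cdot u\big)\frac{\mathbf 1\cdot u}{\|u\|}.\tag{3}
$$
Construct $\tilde W$ independently from $\tilde C$ in the same way. Finally, set
$$
J(w)=\int_0^\infty r^{\nu-1}e^{wr-r^2/2}\,dr,\qquad \Lambda(w)=\ln\frac{J(w)}{J(-w)} .
$$
The function $\Lambda$ is odd and increasing.

**Theorem 1.** *In the ensemble (2), for $2\le k\le\min(N,M)$,*
$$
\mathbb P(K\ge k)=\mathbb E\min\big\{1,\;e^{\Lambda(W)+\Lambda(\tilde W)}\big\}.\tag{4}
$$

Truncated vectors like $u$ also arise from Gordon's comparison inequality [7,12]. The first step of the proof counts equilibria support by support, following McLennan and Berg [13]. The second step shows that the resulting probabilities telescope.

*Proof.* Fix sets $S$ of $k$ rows and $T$ of $k$ columns, and let $C_S,\tilde C_T$ be the corresponding principal submatrices. The matrix $G=C_S^{-1/2}A_{ST}\tilde C_T^{-1/2}$ has independent standard normal entries. Put $e=C_S^{-1/2}\mathbf 1$ and $\sigma_S=|e|^2$, and define $\tilde e,\tilde\sigma_T$ likewise.

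Almost surely the equations
$$
A_{ST}\,y=v\mathbf 1,\qquad A_{ST}^T\,x=v\mathbf 1,\qquad \mathbf 1\cdot x=\mathbf 1\cdot y=1
$$
have exactly one real solution $(v,x,y)$. The unit vectors $\xi=C_S^{1/2}x/\|x\|$ and $\eta=\tilde C_T^{1/2}y/\|y\|$ are left and right null vectors of $G-ve\tilde e^T$, and $\xi\cdot e=1/\|x\|$, $\eta\cdot\tilde e=1/\|y\|$. Let $B$ be the $\nu\times\nu$ matrix by which $G-ve\tilde e^T$ maps $\eta^\perp$ to $\xi^\perp$, and let $w=v/(\|x\|\|y\|)$.

In bases adapted to $\xi$ and $\eta$ this change of variables has a block triangular differential, in which $\xi$ and $\eta$ each contribute $|\det B|$. Thus
$$dG=(\det B)^2\,dw\,d\xi\,d\eta\,dB.$$
Since $G\eta=w\|x\|e$, $G^T\xi=w\|y\|\tilde e$ and $\xi\cdot G\eta=w$, the sum of the squared entries of $G$ is
$$
w^2\big(\sigma_S\|x\|^2+\tilde\sigma_T\|y\|^2-1\big)+|B+\Theta|^2 .
$$
Here $\Theta$, the corresponding block of $ve\tilde e^T$, has rank at most one, and
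$$|\Theta|^2=w^2(\sigma_S\|x\|^2-1)(\tilde\sigma_T\|y\|^2-1).$$
Rotating $\Theta$ into a single entry shows that the Gaussian average of $(\det B)^2$ is $\nu!+(\nu-1)!\,|\Theta|^2$. Hence $(w,\xi,\eta)$ has density
$$
\frac{(\nu-1)!\,(\nu+|\Theta|^2)}{(2\pi)^k\,\varphi(w)}\exp\Big[-\frac{w^2}{2}\big(\sigma_S\|x\|^2+\tilde\sigma_T\|y\|^2\big)\Big]\tag{5}
$$
on the set where $\xi\cdot e>0$ and $\eta\cdot\tilde e>0$. Only (1) has been used so far.

The sets $S,T$ are the optimal supports when $x,y>0$ and all other strategies are worse. For $U\sim\mathcal N(0,C)$ define
$$
p_S(a)=\frac{e^{-a^2\sigma_S/2}}{\sqrt{(2\pi)^{|S|}\det C_S}}\;\mathbb P\big(U_i<a\ \ \forall i\notin S\ \big|\ U_S=a\mathbf 1\big).
$$
Given $A_{ST}$, the blocks $A_{S^cT}$ and $A_{ST^c}$ are independent. By Gaussian regression, $Ay/\|y\|$ then has the law of $U$ given $U_S=w\|x\|\mathbf 1$. Likewise $-A^Tx/\|x\|$ has the law of $\tilde U$ given $\tilde U_T=-w\|y\|\mathbf 1$.

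Let $\Delta_S$ be the simplex on $S$. On a simplex with $j$ vertices, $dx$ denotes Lebesgue measure in $j-1$ of the coordinates, so that $d\xi=\sqrt{\det C_S}\,\|x\|^{-k}dx$. Summing over $S$ and $T$ gives
$$
\mathbb P(K=k)=\nu!\,\langle\alpha,\tilde\alpha\rangle-(\nu-1)!\,\langle\beta,\tilde\beta\rangle,\qquad
\langle f,\tilde f\rangle:=\int\frac{f(w)\tilde f(-w)}{\varphi(w)}\,dw,\tag{6}
$$
where
$$
\begin{aligned}
\alpha(w)&=\sum_{|S|=k}\det C_S\int_{\Delta_S}\|x\|^{-k}\,p_S(w\|x\|)\,dx,\\
\beta(w)&=w\sum_{|S|=k}\det C_S\int_{\Delta_S}\|x\|^{-k}\,(\sigma_S\|x\|^2-1)\,p_S(w\|x\|)\,dx .
\end{aligned}
$$

To sum (6) over $k$ we introduce an integral over the facets of the simplices,
$$
n_k(w)=\sum_{|S|=k}\int_{\partial\Delta_S}\|x\|^{2-k}\,p_S(w\|x\|)\,dx .
$$
It satisfies the two identities
$$
n_k=\nu\alpha+\beta',\qquad n_{k+1}=\alpha'+w\alpha+\beta .\tag{7}
$$

For the first identity, put $\varrho=\|x\|/(\mathbf 1\cdot x)$ and $f(x)=\|x\|^{-\nu}\varrho\,p_S(w\varrho)$. This function is homogeneous of degree $-\nu$. The divergence theorem for the tangent field $(\mathbf 1-kx)f$, together with Euler's relation, gives $\int_{\partial\Delta_S}f=-\int_{\Delta_S}\mathbf 1\cdot\nabla f$. By (2), $C_S\mathbf 1=(\det C_S)\mathbf 1$ and $k=\sigma_S\det C_S$. On $\Delta_S$ we therefore have
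$$
-\mathbf 1\cdot\nabla f=\det C_S\;\varrho^{-k}\Big[\nu\,p_S(w\varrho)+(\sigma_S\varrho^2-1)\,\partial_w\big(w\,p_S(w\varrho)\big)\Big],
$$
which proves the claim.

For the second identity, note that given $U_S=a\mathbf 1$ each other coordinate of $U$ has mean $a-a/\det C_S$. Hence
$$
p_S'(a)=-a\sigma_S\,p_S(a)+\frac1{\det C_S}\sum_{i\notin S}p_{S\cup\{i\}}(a).
$$
Inserting this into $\alpha'$ gives $\alpha'=-w\alpha-\beta+n_{k+1}$.

By Cauchy–Schwarz, $\sigma_S\|x\|^2\ge1$. All the functions in (7), and their derivatives, are therefore bounded by $\varphi$ times a polynomial, and we may expand them in Hermite polynomials. Write
$$\alpha=\varphi\sum_{l\ge0}a_l\,\mathrm{He}_l,\qquad \beta=\varphi\sum_{l\ge1}b_l\,\mathrm{He}_{l-1},\qquad n_k=\varphi\sum_{l\ge0} n_{k,l}\,\mathrm{He}_l,$$
with $b_0=0$. Then (7) reads $n_{k,l}=\nu a_l-b_l$ and $n_{k+1,l-1}=la_l+b_l$. Define
$$
\Psi_k=(k-2)!\sum_{l\ge0}\frac{(-1)^l\,l!}{k-1+l}\;n_{k,l}\,\tilde n_{k,l}.
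$$
Parseval's relation, (6) and the identity
$$
l(\nu a-b)(\nu\tilde a-\tilde b)+\nu(la+b)(l\tilde a+\tilde b)=(\nu+l)(l\nu\,a\tilde a+b\tilde b)
$$
give $\Psi_k-\Psi_{k+1}=\mathbb P(K=k)$. For $k>\min(N,M)$ one of $n_k,\tilde n_k$ vanishes. Consequently $\mathbb P(K\ge k)=\Psi_k$.

Next write $1/(\nu+l)=\int_0^1\rho^{\nu+l-1}d\rho$. Mehler's formula yields
$$
\mathbb P(K\ge k)=(\nu-1)!\int_0^1\rho^{\nu-1}\iint n_k(w)\,\tilde n_k(\tilde w)\,Q_\rho(w,\tilde w)\,dw\,d\tilde w\,d\rho,\tag{8}
$$
where
$$
Q_\rho(w,\tilde w)=\frac1{\sqrt{1-\rho^2}}\exp\Big[-\frac{\rho^2(w^2+\tilde w^2)+2\rho w\tilde w}{2(1-\rho^2)}\Big].
$$
The integral $\int_0^1\rho^{\nu-1}Q_\rho\,d\rho$ is the resolvent kernel of the Ornstein–Uhlenbeck process between $w$ and $-\tilde w$, relative to $\varphi$. This kernel is the increasing positive solution of $f''-wf'=\nu f$ at the smaller point, times the decreasing one at the larger point, divided by their Wronskian weighted by $\varphi$ [14]. The solutions are $J(\pm w)$, and the weighted Wronskian is $2\varphi(0)J(0)J'(0)=(\nu-1)!$. Thus
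$$
(\nu-1)!\int_0^1\rho^{\nu-1}Q_\rho(w,\tilde w)\,d\rho=\min\{J(-w)J(-\tilde w),\,J(w)J(\tilde w)\}.
$$

It remains to show that $W$ has density $n_k(w)J(-w)$. Let $S$ index the $k$ largest entries of $g$. The vector $U=g-Cu$ equals $a=g_{(k)}-\gamma\,\mathbf 1\cdot u$ on $S$ and is smaller elsewhere. Given $S$ and the position of $g_{(k)}$, the passage from $g$ to $a$, $U_{S^c}$ and the $\nu$ positive entries of $u$ has unit Jacobian. Moreover
$$g^TC^{-1}g=U^TC^{-1}U+2a\,\mathbf 1\cdot u+\|u\|^2.$$
So $(a,u)$ has density $p_S(a)\exp(-a\,\mathbf 1\cdot u-\|u\|^2/2)$. Substitute $u=rx/\|x\|$ with $x\in\partial\Delta_S$, and $a=w\|x\|$. Integrating over $r$ and $x$ and summing over $S$ gives the stated density. ∎

For independent payoffs and $k=2$, formula (4) gives $1/3$ for $2\times2$ games and $7/10$ for $3\times3$ games. These agree with Goldman's probability $N!\,M!/(N+M-1)!$ of a saddle point.

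For large games we need the slope of $\Lambda$. The ratio $\psi=J'/J$ is the mean of the density proportional to $r^{\nu-1}e^{wr-r^2/2}$. This density has second moment $w\psi+\nu$, and its variance is at most one by the Brascamp–Lieb inequality [15]. Hence $\nu-1\le\psi^2-w\psi\le\nu$, and
$$
2\sqrt{\nu-1}\le\Lambda'(w)=\psi(w)+\psi(-w)\le\sqrt{4\nu+w^2}.\tag{9}
$$
The minimum in (4) therefore equals one if $W+\tilde W\ge0$. Otherwise it is at most $\exp[2\sqrt{\nu-1}\,(W+\tilde W)]$.

As a further check, consider the regime of [5], where $N=M$, $N\gamma\to c$, $N\tilde\gamma\to\tilde c$ and $k/N\to\theta=H(a)$. The law of large numbers gives $W/\sqrt N\to(\theta-q)/\sqrt q$, with $q=\mathbb E(\zeta-a)_+^2+c\,[\mathbb E(\zeta-a)_+]^2$. So $\mathbb P(K\ge k)$ tends to one if $\theta^2>q\tilde q$ and to zero if $\theta^2<q\tilde q$. At $c=\tilde c=0$ this returns the fraction $1/2$.

The replica solution shows fewer strategies in use when the correlations grow, and more when the opponent has more choices. Both effects hold at every size and for the whole distribution.

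**Theorem 2.** *In the ensemble (2), $\mathbb P(K\ge k)$ is non-increasing in $\gamma$ and in $\tilde\gamma$. If $\gamma=0$ it is non-decreasing in $N$, and if $\tilde\gamma=0$ it is non-decreasing in $M$.*

For $k=2$ the first statement is an instance of Slepian's inequality [16].

*Proof.* Substitute $\rho=s\|x\|\|y\|$ in (8). This gives
$$
\mathbb P(K\ge k)=(\nu-1)!\sum_{|S|=|T|=k}\int_{\partial\Delta_S}\!dx\int_{\partial\Delta_T}\!dy\int_0^{1/(\|x\|\|y\|)}s^{\nu-1}\,\Pi_{ST}(s,x,y)\,ds,\tag{10}
$$
where
$$
\Pi_{ST}=\iint p_S(a)\,\tilde p_T(b)\,Q_{s\|x\|\|y\|}\big(a/\|x\|,\,b/\|y\|\big)\,da\,db .
$$
Weight independent vectors $U,\tilde U$ by $Q_\rho(x\cdot U/\|x\|,\,y\cdot\tilde U/\|y\|)$. They remain jointly Gaussian with the same marginals, and acquire the cross-covariance
$$-s\,(Cx)(\tilde Cy)^T=-s\,(x+\gamma\mathbf 1)(y+\tilde\gamma\mathbf 1)^T.$$
Fix $i_0\in S$ and $j_0\in T$, and consider the joint density of the differences $U_i-U_{i_0}$ and $\tilde U_j-\tilde U_{j_0}$. Then $\Pi_{ST}$ is this density, evaluated at zero for indices in $S,T$ and integrated over negative values for the others.

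The law of the differences does not involve $\gamma$ or $\tilde\gamma$. The correlations therefore enter (10) *only through the upper limit of the last integral*. Since $\|x\|^2=|x|^2+\gamma$ on the simplex, the first statement follows.

Now let $\gamma=0$. The variable $a=g_{(k)}$ increases stochastically with $N$. Given $a$, the positive entries of $u$ may be generated from independent standard exponentials $E_i$ through $H(a+u_i)=H(a)e^{-E_i}$. By (4) it suffices to show that $W=a\,(\mathbf 1\cdot u)/|u|$ increases with $a$ for fixed $E_i$.

The Mills ratio $m=H/\varphi$ is decreasing and convex, and
$$
\delta_i:=-\frac{d\ln u_i}{da}=\frac{1-m(a+u_i)/m(a)}{u_i}.
$$
Thus $\delta_i$ is positive, decreases with $u_i$, and is at most $1/m(a)-a$. By Chebyshev's sum inequality,
$$
\frac{d}{da}\ln\frac{\mathbf 1\cdot u}{|u|}=\frac{\sum u_i^2\delta_i}{\sum u_i^2}-\frac{\sum u_i\delta_i}{\sum u_i}\in\big[a-1/m(a),\,0\big].
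$$
This gives $dW/da>0$ for $a\le0$. For $a>0$ the same follows from the standard bound $1/m(a)-a<1/a$. The case $\tilde\gamma=0$ is symmetric. ∎

We can now follow the game as it approaches the harmonic limit.

**Theorem 3.** *In the ensemble (2), let $N\to\infty$ with $M-N$ fixed, and suppose that*
$$(\lambda+\tilde\lambda)\,N\ln N\to t\in[0,\infty].$$
*For every integer $D\ge|M-N|$ of the same parity as $M-N$, the total number of unused strategies satisfies*
$$
\mathbb P(N+M-2K\le D)\to\mathbb P\big(\chi^2_{D+1}>2t\big).\tag{11}
$$
*In particular, for square games and $t<\infty$,*
$$
\mathbb P(K=N)\to\operatorname{erfc}\sqrt t,\qquad
\mathbb P(K=N-d)\to\frac{e^{-t}\,t^{\,d-1/2}}{\Gamma(d+\frac12)}\quad(d\ge1).\tag{12}
$$
*If $M=N$, $t=\infty$ and $\varepsilon:=\lambda+\tilde\lambda\to0$, then $(N-K)/(\varepsilon N\ln\varepsilon^{-1})\to1$ in probability.*

*Proof.* Write $g=Z-\bar Z\mathbf 1+\sqrt{\lambda/N}\,\zeta\mathbf 1$, where $Z$ is a standard normal vector and $\bar Z$ is the mean of its entries. Put $d=N-k$ and
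$$\mu=\mathbf 1\cdot u/N,\qquad R=\sum_i(g_{(k)}-g_i)_+ .$$
Both $\mu$ and $R$ depend only on $Z$, and $\mu-R/N=\bar g-g_{(k)}$. Hence (3) becomes
$$
\|u\|\,W=\mu R+\zeta\mu\sqrt{\lambda N}-\lambda N\mu^2,\qquad
\|u\|^2=\sum_i(u_i-\mu)^2+\lambda N\mu^2 .\tag{13}
$$

We use two standard facts about normal samples. For $d=o(N)$, the $(d+1)$-th smallest entry $-L$ of $Z$ satisfies $L^2\sim2\ln[N/(d+1)]$ in probability. Given $L$, the $d$ smaller entries are independent, and $L$ times their distances from $-L$ converge, with all moments, to standard exponentials. It follows that $\mu\sim L$ and $\sum_i(u_i-\mu)^2\sim N$ in probability. Also $\mu R\to\Gamma_d$ in law if $d$ is fixed, and $\mu R/d\to1$ in probability if $d\to\infty$.

Let $t<\infty$ and $k=(N+M-D)/2$. Passing to a subsequence, we may assume that $\lambda N\ln N$ and $\tilde\lambda N\ln N$ converge separately. Then (13) shows that $\sqrt N\,W$ and $\sqrt N\,\tilde W$ are tight, and
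$$
\sqrt N\,(W+\tilde W)\to V:=\Gamma_D+\sqrt{2t}\,\zeta-2t\quad\text{in law}.
$$
By (4) and (9), the probability in (11) tends to $P(t)=\mathbb E\min\{1,e^{2V}\}$.

The two-sided Laplace transform of $\min\{1,e^{2v}\}$ is $2/[z(2-z)]$ for $0<\operatorname{Re}z<2$. Therefore
$$
P(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{2\,e^{-tz(2-z)}}{z(2-z)(1-z)^{D}}\,dz .
$$
Differentiate at $t>0$ and substitute $\omega=(1-z)^2$. The path becomes a Hankel contour, and
$$
-P'(t)=\frac{e^{-t}}{2\pi i}\int\omega^{-(D+1)/2}e^{t\omega}\,d\omega=\frac{e^{-t}\,t^{(D-1)/2}}{\Gamma(\frac{D+1}2)} .
$$
Since $P$ is continuous and $P(0)=1$, this proves (11) for finite $t$. Taking differences gives (12). The case $t=\infty$ of (11) follows from Theorem 2.

For the last statement put $d_*=\varepsilon N\ln\varepsilon^{-1}$, which tends to infinity and is $o(N)$. Take $d=\lfloor bd_*\rfloor$ with a fixed positive $b\ne1$. Then $\mu^2\sim2\ln\varepsilon^{-1}$ and $\|u\|^2\sim N$, so (13) gives $\sqrt N(W+\tilde W)/d_*\to2(b-1)$ in probability. By (4) and (9), $\mathbb P(N-K\le d)$ tends to one for $b>1$ and to zero for $b<1$. ∎

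The two correlations enter these limits only through $\lambda+\tilde\lambda$, although they act on different players. The critical window is narrower than the $1/N$ corrections to the parameters of [5]. Their value $c_c=c_r=-1$ corresponds to $\lambda=\tilde\lambda=1/(N+1)$. There the fraction of strategies played tends to one, but each player still omits about $2\ln N$ strategies.

At the opposite threshold the correlations combine as a product.

**Theorem 4.** *In the ensemble (2), let $N\to\infty$ with $M/N$ bounded away from zero and infinity. Fix $j\ge1$, and let $x,y$ be independent and uniform on the simplex with $j$ vertices. Uniformly in $\gamma$ and $\tilde\gamma$,*
$$
\mathbb P(K>j)=\mathbb P\Big(\Gamma_j\sqrt{(\gamma+|x|^2)(\tilde\gamma+|y|^2)}<2\ln N\Big)+o(1).\tag{14}
$$

*Proof.* Use (10) with $k=j+1$ and put $\ell=2\ln N$. For $s<1$ we may compute $\Pi_{ST}$ at $\gamma=\tilde\gamma=0$, where $p_S(a)=\varphi(a)^k(1-H(a))^{N-k}$. Let $a$ and $b$ be the $k$-th largest entries of independent standard normal samples of sizes $N$ and $M$. The density of $a$ is $k\binom Nk m(a)^j\,p_S(a)$.

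Fix $r_0>0$ and substitute $s=r/\ell$. For large $N$, the part $r\le r_0$ of (10) is
$$
\mathbb E\int_0^{\min\{r_0,\ \ell/(\|x\|\|y\|)\}}\frac{r^{j-1}}{(j-1)!}\;\frac{Q_{r|x||y|/\ell}\big(a/|x|,\,b/|y|\big)}{[\ell\,m(a)\,m(b)]^{\,j}}\;dr .
$$
Each of $a$, $b$, $1/m(a)$ and $1/m(b)$ is asymptotic to $\sqrt\ell$ in probability, so the last fraction tends to $e^{-r}$.

This fraction is uniformly integrable. Indeed $1/m(a)\le1+|a|$, and for large $N$ the numerator is at most $2\exp[r_0(a^2+b^2)/\ell]$. Since $\mathbb Ee^{a^2/4}\le\sqrt2\,N$, Jensen's inequality bounds every fixed exponential moment of $a^2/\ell$, and likewise of $b^2/\ell$.

The part $r\le r_0$ therefore equals
$$\mathbb P\big(\Gamma_j<\min\{r_0,\ \ell/(\|x\|\|y\|)\}\big)+o(1).$$
The error is uniform because the correlations appear only in the upper limit. If $\ell/(\|x\|\|y\|)\le r_0$ for all $x,y$, this is (14). Otherwise $\ell/(\|x\|\|y\|)>r_0/(2j)$ for all $x,y$, since $\|x\|\|y\|$ varies by a factor of at most $2j$ once $N,M\ge2j$. Both probabilities in (14) then lie between $\mathbb P(\Gamma_j<r_0/(2j))-o(1)$ and one. Letting $r_0\to\infty$ completes the proof. ∎

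With $j=1$ we find that a saddle point exists with probability
$$
\exp\Big(-\frac{2\ln N}{\sqrt{(1+\gamma)(1+\tilde\gamma)}}\Big)+o(1).
$$
Let $\tau<\infty$. If $\gamma,\tilde\gamma\to\infty$ with $2\ln N/\sqrt{\gamma\tilde\gamma}\to\tau$, then $K-1$ converges to a Poisson variable of mean $\tau$. The asymmetric case considered in [5] has a different law. If $\gamma=0$ and $2\ln N/\sqrt{\tilde\gamma}\to\tau$, then
$$\mathbb P(K>j)\to\mathbb P(E_1^2+\dots+E_j^2<\tau^2),$$
because the coordinates of $\Gamma_jx$ are independent standard exponentials $E_i$.

Finally we drop the special form (2) and return to the covariance (1). We assume only that $C^{-1}\mathbf 1$ and $\tilde C^{-1}\mathbf 1$ have positive entries. This holds, for example, for all positive definite circulant matrices. Define
$$
x^0=\frac{C^{-1}\mathbf 1}{\|C^{-1}\mathbf 1\|},\qquad h\sim\mathcal N\big(0,\;C^{-1}-x^0(x^0)^T\big),\qquad
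h_*=\max_i\frac{h_i}{x^0_i},\qquad z_*=\frac{\|h\|^2}{\|h\|^2+h_*^2},
$$
and construct the corresponding quantities for $Y$ independently.

**Theorem 5.** *Let $N=M\ge2$, assume (1) with $C^{-1}\mathbf 1>0$ and $\tilde C^{-1}\mathbf 1>0$, and let $F$ be the distribution function of the law $\mathrm{Beta}(\frac{N-1}2,\frac12)$. Then*
$$
\mathbb P(K=N)=\mathbb E\,F(z_*\tilde z_*)=\mathbb E\operatorname{erfc}\sqrt{\tfrac12\big(h_*^2+\tilde h_*^2\big)}+o(1),\tag{15}
$$
*where the error tends to zero as $N\to\infty$, uniformly in $C$ and $\tilde C$. For independent Gaussian payoffs,*
$$
\mathbb P(K=N)\sim4^{1-N}\sqrt{\frac{\pi N}{2(\pi-1)}} .\tag{16}
$$

*Proof.* Use (5) with $k=N$. Write $\xi=\sqrt{1-z}\;e/|e|+\sqrt z\;\omega$, where $\omega$ is a unit vector orthogonal to $e$. Then $\sigma_S\|x\|^2=1/(1-z)$, and $d\xi$ is proportional to $z^{\nu/2-1}(1-z)^{-1/2}\,dz\,d\omega$. Treat $\eta$ in the same way and integrate over $w$.

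The directions $\omega,\tilde\omega$ are then uniform, and independent of each other and of $(z,\tilde z)$. The density of $(z,\tilde z)$ is proportional to
$$
(z\tilde z)^{\nu/2-1}\Big[\nu\,(1-z\tilde z)^{-1/2}+z\tilde z\,(1-z\tilde z)^{-3/2}\Big],
$$
which is a multiple of $\partial_z\partial_{\tilde z}F(z\tilde z)$. Both densities have total mass one, so the joint distribution function of $(z,\tilde z)$ is $F(z\tilde z)$.

We may take $\omega=-C^{1/2}h/\|h\|$, so that
$$x/\|x\|=\sqrt{1-z}\;x^0-\sqrt z\;h/\|h\|.$$
Since $\mathbf 1\cdot h=0$ we have $h_*\ge0$, and $x$ is positive exactly when $z<z_*$. This proves the first equality in (15). It may be rewritten as
$$
\mathbb P(K=N)=\mathbb P\Big[1+\frac{\zeta^2}{\chi_\nu^2}>\Big(1+\frac{h_*^2}{\|h\|^2}\Big)\Big(1+\frac{\tilde h_*^2}{\|\tilde h\|^2}\Big)\Big]
$$
with an independent $\chi^2_\nu$. All three denominators have the law $\chi^2_\nu$, whatever $C$ and $\tilde C$ are.

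Fix $0<\epsilon<1$. Up to events of uniformly vanishing probability, the displayed event implies $\zeta^2>(1-\epsilon)(h_*^2+\tilde h_*^2)$ and is implied by $\zeta^2>(1+\epsilon)(h_*^2+\tilde h_*^2)$. As $\ln\zeta^2$ has a bounded density, the second equality follows on letting $\epsilon\to0$.

Now let $C=\tilde C=I$. The marginal distribution function of $z$ is $F$, so $\xi$ is uniform on a hemisphere. Hence $\mathbb EF(z_*)=\mathbb P(\xi>0)=2^{1-N}$. Weighting by $F(z_*)$ amounts to conditioning $\xi$ to be positive. Under this weighting
$$
z_*=\frac{\sum_i(g_i-\bar g)^2}{\sum_i(g_i-\min_l g_l)^2}
$$
with independent half-normal $g_i$. Thus $z_*\to z_0=1-2/\pi$ in probability.

Write $F(z)=z^{\nu/2}f(z)$, where
$$
f(z)=\frac1{\mathrm B(\nu/2,1/2)}\int_0^1\frac{s^{\nu/2-1}}{\sqrt{1-zs}}\,ds\sim\sqrt{\frac{2}{\pi N(1-z)}}
$$
locally uniformly on $[0,1)$. Then $4^{N-1}\,\mathbb P(K=N)$ is the mean of $f(z_*\tilde z_*)/[f(z_*)f(\tilde z_*)]$ when both variables are weighted in this way. Since $f$ increases, this ratio is at most $1/f(0)=O(\sqrt N)$. By bounded convergence its mean is asymptotic to $\sqrt{\pi N/2}\,\sqrt{(1-z_0)/(1+z_0)}$, which gives (16). ∎

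To summarize, the number of strategies played in the correlated Gaussian ensemble of Berg and Engel has an exact distribution, which locates the thresholds for complete mixing and for saddle points and gives the limit law at each. All our proofs use Gaussian payoffs, and we do not know whether the law (12) survives for other distributions. They also concern one value of the correlations at a time. A natural next problem is to describe how individual strategies leave and re-enter the support as growing row and column bonuses are added to a fixed harmonic game.

---

[1] J. von Neumann and O. Morgenstern, *Theory of Games and Economic Behavior* (Princeton University Press, 1944).

[2] I. Kaplansky, Ann. Math. **46**, 474 (1945).

[3] A. J. Goldman, Amer. Math. Monthly **64**, 729 (1957).

[4] W. G. Faris and R. S. Maier, Complex Systems **1**, 235 (1987).

[5] J. Berg and A. Engel, Phys. Rev. Lett. **81**, 4999 (1998); arXiv:cond-mat/9809265.

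[6] J. Jonasson, Electron. Commun. Probab. **9**, 132 (2004).

[7] R. Cosson and L. Massoulié, *The value of random zero-sum games*, arXiv:2601.07759.

[8] H. Zhou, *Equilibrium Fluctuations and Exact Ties in Random Matrix Games*, arXiv:2611.38719. The theorem concerns square games with independent, identically distributed symmetric entries of finite variance.

[9] D. P. Roberts, Int. J. Game Theory **34**, 167 (2006); F. Brandl, Games Econ. Behav. **104**, 674 (2017).

[10] T. Galla, *Relative population size, co-operation pressure and strategy correlation in two-population evolutionary dynamics*, arXiv:0711.0169.

[11] O. Candogan, I. Menache, A. Ozdaglar, and P. A. Parrilo, Math. Oper. Res. **36**, 474 (2011).

[12] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[13] A. McLennan, Econometrica **73**, 141 (2005); A. McLennan and J. Berg, Games Econ. Behav. **51**, 264 (2005). Conditioning on the support is also the starting point of [8].

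[14] A. N. Borodin and P. Salminen, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. (Birkhäuser, 2002).

[15] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976). We use that a probability density $e^{-V}$ on an interval with $V''\ge1$ has variance at most one.

[16] D. Slepian, Bell Syst. Tech. J. **41**, 463 (1962).
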